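# The Bias and Mean Squared Error of Efficient Rejection Sampling: Corrected Formulas with Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient rejection sampling (ERS) estimates the weighted Jaccard similarity $J$ from $K$ random sequences of length $L$, filling empty hashes by densification. Li and Li (2021) introduced it and stated formulas for its mean and mean squared error (MSE). We show by a two-dimensional example that both formulas are false as printed, and we give short proofs of exact replacements. These hold for all non-zero data vectors and all $K$ and $L$, conditional on the algorithm terminating. For the mean, densification may use any probing rule that is independent of the random sequences and eventually tries all of them. The proof observes that a densified hash is an ordinary rejection sampling hash modulo $L$. For the MSE we assume fully random probing, and the calculation reduces to one $4\times4$ matrix. The published conclusion that the bias is non-negative survives, and the bias is at most $(1-J)/L$ plus a term exponentially small in $K$.

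## Introduction

The weighted Jaccard similarity of non-zero vectors $\boldsymbol v,\boldsymbol w\in\mathbb R_+^D$ is

$$J=\frac{\sum_{i=1}^D\min\{v_i,w_i\}}{\sum_{i=1}^D\max\{v_i,w_i\}}. \tag{1}$$

For binary data it is estimated by minwise hashing (Broder et al. 1997). Two families of methods handle general weights. Consistent weighted sampling (Manasse, McSherry, and Talwar 2010; Ioffe 2010) and later algorithms (Ertl 2018; Christiani 2020) work through the non-zero entries, and so favor sparse data. Rejection sampling (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016) waits for a random point to land in a region determined by the vector, and so favors dense data.

ERS (Li and Li 2021) limits this wait and repairs the resulting empty hashes by densification (Shrivastava and Li 2014a,b; Shrivastava 2017). The main results of that paper are its Theorem 2, on the mean of the estimator, and its Theorem 3, on the MSE. They appear there without proofs, and we know of no proof or correction elsewhere.

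**Neither theorem can be proved as printed.** For $\boldsymbol v=(1,0)$, $\boldsymbol w=(0,1)$ and $L=1$, the published mean is $4/3$, although the estimator takes values in $[0,1]$. We therefore prove corrected statements, which determine the same two quantities exactly.

### Rejection Sampling (RS) for Weighted Jaccard

**Setting.** Let $m_i$ be an upper bound on coordinate $i$, and put $M_i=m_1+\dots+m_i$ and $M_0=0$. The *green region* of $\boldsymbol v$ is $G_v=\bigcup_i[M_{i-1},M_{i-1}+v_i]$. Let $s_v,s_w,\delta,u$ be the probabilities that a uniform point of $[0,M_D]$ lies in $G_v$, $G_w$, $G_v\cap G_w$, $G_v\cup G_w$, respectively. Then $u=s_v+s_w-\delta$ and $J=\delta/u$.

**Algorithm.** RS reads a sequence of independent uniform points, shared by all vectors, and returns the index of the first green one. Two hashes agree exactly when the first point in $G_v\cup G_w$ lies in $G_v\cap G_w$. This has probability $J$ (Shrivastava 2016).

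### Our Contributions

- We compute the mean of ERS, conditional on termination, for any probing rule that is independent of the random points and reaches every sequence (Theorem 1). The proof uses only two geometric waiting times.
- We compute the MSE, conditional on termination and under fully random probing (Theorem 2). As in the published statement, any number $K'\le K$ of the hashes may be used. One matrix replaces the seven auxiliary sums of that statement.
- We refute both published formulas. We also show that the published mean is the correct large-$K$ limit in the special case $\delta=s_vs_w$.

Several ingredients come from earlier work. Looking at the first point in the union is the RS argument just recalled. Accidental collisions caused by reducing a hash modulo an integer are familiar from $b$-bit minwise hashing (Li and König 2011). The four row types below are those of Li and Li (2021). Shrivastava and Li (2014b) and Shrivastava (2017) analyze densification by conditioning on the empty bins and asking whether two hashes use the same bin. Sorting covariances by shared observations is the method of Hoeffding (1948). What we add is the identity (4) and the reduction to one representative row of each type. The proofs rely on no cited result.

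## Efficient Rejection Sampling (ERS): The Model

**Algorithm.** ERS draws a $K\times L$ table of independent uniform points. The *value* of a row for $\boldsymbol v$ is the position of its first point in $G_v$, or $E$ (empty) if there is none. To fill *slot* $k\in\{1,\dots,K\}$, ERS probes the rows

$$k,\ \mathcal H(k,1),\ \mathcal H(k,2),\ \dots$$

and takes the first non-empty value as $h_k^*(\boldsymbol v)$. All vectors use the same table and the same $\mathcal H$. For $1\le K'\le K$, the estimator is

$$\hat J=\frac1{K'}\sum_{k=1}^{K'}C_k,\qquad C_k=\mathbf 1\{h_k^*(\boldsymbol v)=h_k^*(\boldsymbol w)\}.$$

The published pseudocode has no break after a hit, so read literally it records the last green position. Reversing every row shows that this gives $\hat J$ the same distribution.

**Probing.** We use one of two assumptions.

- **(A)** $\mathcal H$ is independent of the table, and every slot almost surely probes every row eventually.
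- **(B)** The $\mathcal H(k,j)$ are uniform on $\{1,\dots,K\}$, mutually independent, and independent of the table.

Assumption (B) implies (A). Li and Li use a 2-universal $\mathcal H$ to implement a uniformly random choice of a non-empty row, and (B) is the ideal form of that choice. We claim no MSE formula under 2-universality alone, which constrains only pairs of probes.

**Termination.** Write

$$a=1-s_v,\quad b=1-s_w,\quad c=1-u,\qquad \alpha=a^L,\quad\beta=b^L,\quad\gamma=c^L,$$

with the convention $0^0=1$. Densification never stops if all rows are empty for a vector. The event $\mathcal S$ that it stops for both vectors has probability

$$Z=1-\alpha^K-\beta^K+\gamma^K.$$

We exclude the single case $KL=1$, $\delta=0$, in which $Z=0$, and define

$$\mu=\mathbb E[\hat J\mid\mathcal S],\qquad \mathrm{MSE}=\mathbb E[(\hat J-J)^2\mid\mathcal S].$$

If a failed run is instead scored as $\hat J=0$, the first two moments of $\hat J$ are simply multiplied by $Z$.

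## Theoretical Analysis

### Expectation

Put $r_v=(s_w-\delta)/u$ and $r_w=(s_v-\delta)/u$, so that $J+r_v+r_w=1$.

**Theorem 1.** *Under (A), the mean conditional on termination is*

$$\mu=\frac1Z\Big[J(1-\gamma^K)+\sum_{\ell=1}^{K-1}\big(r_vs_va^{\ell L-1}+r_ws_wb^{\ell L-1}\big)(1-\gamma^{K-\ell})\Big]. \tag{2}$$

*As $K\to\infty$, it converges to*

$$\mu_\infty=J+r_v\frac{s_va^{L-1}}{1-a^L}+r_w\frac{s_wb^{L-1}}{1-b^L}. \tag{3}$$

*Moreover, $|\mu-\mu_\infty|\le\alpha^K+\beta^K$ and $0\le\mu-J\le(1-J)/L+\alpha^K+\beta^K$.*

*Proof.* Fix a slot $k$ and condition on $\mathcal H$. Concatenate the rows in the order in which the slot first probes them, and append infinitely many fresh uniform points. The result is an i.i.d. uniform sequence. Let $T_v,T_w$ be the indices of its first points in $G_v,G_w$. Then $\mathcal S=\{T_v,T_w\le KL\}$, and on this event

$$h_k^*(\boldsymbol v)\equiv T_v,\qquad h_k^*(\boldsymbol w)\equiv T_w\pmod L. \tag{4}$$

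So the slot collides exactly when $L$ divides $T_v-T_w$.

The index $T=\min\{T_v,T_w\}$ satisfies $P(T\le\ell L)=1-\gamma^\ell$. Independently of $T$, one of three things happens.

- With probability $J$, point $T$ is green for both vectors, and $T_v=T_w$.
- With probability $r_v$, it is green only for $\boldsymbol w$. The further wait $T_v-T$ is then geometric, and equals $\ell L$ with probability $s_va^{\ell L-1}$.
- With probability $r_w$, the same happens with the vectors exchanged.

A gap of $\ell L$ fits inside the table exactly when $T\le(K-\ell)L$. Summing over $\ell\ge0$ and dividing by $Z$ gives (2).

Summing without the restriction to the table shows that $\mu_\infty=P(L\text{ divides }T_v-T_w)$. Since $\mu$ is the probability of the same event given $\mathcal S$, we have $|\mu-\mu_\infty|\le1-Z\le\alpha^K+\beta^K$. Next, $Z\le P(T\le KL)=1-\gamma^K$, so (2) gives $\mu\ge J$. Finally,

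$$\frac{s_va^{L-1}}{1-a^L}=\frac{a^{L-1}}{1+a+\dots+a^{L-1}}\le\frac1L,$$

and likewise for $b$. Hence $\mu_\infty\le J+(1-J)/L$. ∎

### Mean Squared Error (MSE)

Let $(X,Y)$ be the values of one row for $\boldsymbol v$ and $\boldsymbol w$. The row has type $B$, $V$, $W$ or $N$ according as it is non-empty for both vectors, for $\boldsymbol v$ only, for $\boldsymbol w$ only, or for neither. These types have probabilities

$$q_B=1-\alpha-\beta+\gamma,\qquad q_V=\beta-\gamma,\qquad q_W=\alpha-\gamma,\qquad q_N=\gamma.$$

Take three independent rows conditioned to have types $B,V,W$, and call their non-empty values $(X_B,Y_B)$, $X_V$, $Y_W$. A type of probability zero may be given any law. The three rows allow four comparisons:

$$I=\big(\mathbf 1\{X_B=Y_B\},\ \mathbf 1\{X_V=Y_B\},\ \mathbf 1\{X_B=Y_W\},\ \mathbf 1\{X_V=Y_W\}\big)^{\!\top}.$$

Let $\lambda=\mathbb E[I]$. For $t\in\{B,V,W\}$, let $\Gamma_t$ be the covariance matrix of $\mathbb E[I\mid\text{the row of type }t]$. Put

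$$\eta_e=\lambda_e(1-\lambda_e)-(\Gamma_B+\Gamma_V+\Gamma_W)_{ee}.$$

These constants depend only on $s_v,s_w,\delta,L$, and Remark 1 makes them explicit.

Let $\mathcal N$ be the set of type counts $n=(n_B,n_V,n_W,n_N)$ that sum to $K$ and satisfy $n_B+n_V\ge1$ and $n_B+n_W\ge1$. For $n\in\mathcal N$, define the probability vectors

$$\pi_B=(1,0,0,0)^{\!\top},\qquad \pi_V=\frac{(0,n_B,0,n_W)^{\!\top}}{n_B+n_W},\qquad \pi_W=\frac{(0,0,n_B,n_V)^{\!\top}}{n_B+n_V},$$

$$\pi_N=\frac{n_B\pi_B+n_V\pi_V+n_W\pi_W}{n_B+n_V+n_W}.$$

Given also two types $\sigma,\tau$, let $\theta_t=0$ if $n_t=0$ or $\sigma=\tau=t$, and let $\theta_t=1/n_t$ otherwise. Set

$$Q=\lambda\lambda^{\!\top}+\sum_{t\in\{B,V,W\}}\theta_t\Gamma_t+\operatorname{diag}\big(0,\ \theta_B\theta_V\eta_2,\ \theta_B\theta_W\eta_3,\ \theta_V\theta_W\eta_4\big). \tag{5}$$

**Theorem 2.** *Under (B), for every $1\le K'\le K$, the MSE conditional on termination is*

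$$\mathrm{MSE}=\frac{\mu}{K'}+\Big(1-\frac1{K'}\Big)\nu-2J\mu+J^2, \tag{6}$$

*where $\mu$ is given by (2) and, with $t,\sigma,\tau$ ranging over all four types,*

$$\nu=\frac1Z\sum_{n\in\mathcal N}K!\prod_t\frac{q_t^{n_t}}{n_t!}\ \sum_{\sigma,\tau}\frac{n_\sigma(n_\tau-\mathbf 1\{\sigma=\tau\})}{K(K-1)}\ \pi_\sigma^{\!\top}Q\,\pi_\tau. \tag{7}$$

*For $K'=1$, the term containing $\nu$ is omitted.*

*Proof.* Relabeling the rows and the slots by the same permutation preserves both the model and $\mathcal S$. Expanding $(\hat J-J)^2$ therefore gives (6) with $\mathbb E[C_1C_2\mid\mathcal S]$ in place of $\nu$. It remains to compute this expectation.

Condition on the types of all rows. The rows remain independent, and $\mathcal S$ occurs exactly when the counts $n$ lie in $\mathcal N$. Assume this, and let $\sigma,\tau$ be the types of rows 1 and 2.

*One row of each type.* For $t\in\{B,V,W\}$ with $n_t>0$, call the first row of type $t$ in a slot's probe sequence its *$t$-representative*. The hash of $\boldsymbol v$ comes from the earlier of the $B$- and $V$-representatives. The hash of $\boldsymbol w$ comes from the earlier of the $B$- and $W$-representatives. Thus $C_k$ is one of the four comparisons in $I$, say number $e_k$, applied to the representatives of slot $k$. The number $e_k$ depends only on the sequence of types probed.

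A slot starting at type $B$ makes comparison 1. A slot starting at type $V$ waits for a row of type $B$ or $W$, so it makes comparison 2 or 4 with odds $n_B:n_W$. Type $W$ is symmetric. A slot starting at type $N$ waits for any other type and then proceeds in the same way. Hence $e_1$ has law $\pi_\sigma$ and $e_2$ has law $\pi_\tau$.

*Independence.* A uniform probe can be generated by drawing its type and then drawing a uniform row of that type. So $e_1$, $e_2$ and the indices of all representatives of the two slots are mutually independent, and they are independent of the row values. The $t$-representative of slot $k$ is row $k$ if that row has type $t$, and is otherwise uniform among the $n_t$ rows of type $t$. The two slots therefore share their $t$-representative with probability $\theta_t$, independently for different $t$.

*Shared rows.* Fix $e_1=e$, $e_2=e'$ and the indices of the representatives. The two comparisons have means $\lambda_e$ and $\lambda_{e'}$. Their covariance depends on the rows that both of them read.

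- If there is no such row, the covariance is $0$.
- If there is exactly one, of type $t$, conditioning on it shows that the covariance is $(\Gamma_t)_{ee'}$.
- If there are two, then $e=e'\ge2$, and the covariance is $\lambda_e(1-\lambda_e)=\eta_e+\sum_t(\Gamma_t)_{ee}$.

Now $(\Gamma_t)_{ee'}=0$ unless both comparisons read a row of type $t$. So in all three cases the covariance equals

$$\sum_t\mathbf 1\{\text{the }t\text{-representative is shared}\}\,(\Gamma_t)_{ee'}+\mathbf 1\{\text{two rows are read by both}\}\,\eta_e.$$

Adding $\lambda_e\lambda_{e'}$ and averaging over the indices gives $Q_{ee'}$. Averaging over $e_1,e_2$ then gives $\pi_\sigma^{\!\top}Q\pi_\tau$.

Finally, $n$ is multinomial. Given $n$, the pair $(\sigma,\tau)$ has probability $n_\sigma(n_\tau-\mathbf 1\{\sigma=\tau\})/(K(K-1))$. Summing over $\mathcal N$ and dividing by $Z$ gives (7). ∎

**Remark 1 (the constants).** Let $F,f,g$ be the probability mass functions of $(X_B,Y_B)$, $X_V$, $Y_W$. Splitting a row at its first point in $G_v\cup G_w$ gives, for $1\le i,j\le L$,

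$$q_BF(i,j)=\begin{cases}\delta\,c^{i-1},&i=j,\\ (s_v-\delta)s_w\,c^{i-1}b^{j-i-1},&i<j,\\ (s_w-\delta)s_v\,c^{j-1}a^{i-j-1},&i>j,\end{cases}$$

$$q_Vf(i)=(s_v-\delta)c^{i-1}b^{L-i},\qquad q_Wg(j)=(s_w-\delta)c^{j-1}a^{L-j}.$$

The marginals of $F$ satisfy $q_BF_X(i)=s_va^{i-1}-q_Vf(i)$ and $q_BF_Y(j)=s_wb^{j-1}-q_Wg(j)$. Then

$$\lambda=\sum_{i=1}^L\big(F(i,i),\ f(i)F_Y(i),\ F_X(i)g(i),\ f(i)g(i)\big)^{\!\top},$$

and $\Gamma_B,\Gamma_V,\Gamma_W$ are the covariance matrices of

$$\big(\mathbf 1\{X_B=Y_B\},f(Y_B),g(X_B),0\big),\qquad\big(0,F_Y(X_V),0,g(X_V)\big),\qquad\big(0,0,F_X(Y_W),f(Y_W)\big),$$

respectively. Every entry is thus built from finite geometric sums. Once these are evaluated, (7) has $O(K^3)$ terms.

**Remark 2 (recovering RS).** With probability at least $1-K(\alpha+\beta)$, no row is empty for either vector, and ERS coincides with $K$ independent runs of RS. For fixed $K$ and $L\to\infty$, it follows that $\mu\to J$ and $\mathrm{MSE}\to J(1-J)/K'$.

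## Comparison with the Published Formulas

Theorem 2 of Li and Li (2021) asserts that the mean is

$$J+\frac{p_1}{p_vp_w}\cdot\frac{s_vs_w}{s_v+s_w-s_vs_w}, \tag{8}$$

where, in our notation, $p_v=1-\alpha$, $p_w=1-\beta$ and $p_1=\alpha+\beta-2\gamma$.

### A Case of Agreement

Suppose $\delta=s_vs_w$, so that a point is green for the two vectors independently. Then $r_v=s_wa/u$, $r_w=s_vb/u$ and $\gamma=\alpha\beta$. Formula (3) becomes

$$\mu_\infty=J+\frac{s_vs_w}{u}\Big(\frac{\alpha}{1-\alpha}+\frac{\beta}{1-\beta}\Big).$$

This equals (8), because $p_1=\alpha(1-\beta)+\beta(1-\alpha)$ and $u=s_v+s_w-s_vs_w$.

### A Counterexample

Take $\boldsymbol v=(1,0)$, $\boldsymbol w=(0,1)$ and $m_1=m_2=1$. Then $s_v=s_w=1/2$, $\delta=J=\gamma=0$ and $\alpha=\beta=2^{-L}$.

**Mean.** Expression (8) equals $2\alpha/(3(1-\alpha)^2)$. At $L=1$ this is $4/3$, which is impossible for any probing rule. The failure is not confined to $L=1$. By (3), $\mu_\infty=\alpha/(1-\alpha)$, and the two expressions agree only if $\alpha=1/3$. So (8) is wrong in this example for every $L$, once $K$ is large. At $L=2$ it gives $8/27$, whereas $\mu_\infty=1/3$.

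**MSE.** Let $L=2$ and $K'=K$. In this paragraph we use the symbols of Theorem 3 of Li and Li. We have $p=1$, $p_0=1/2$, $p_{1v}=p_{1w}=1/4$ and $\triangle=5/9$, so their expression reduces to

$$\frac{\mu}{K}+\Big(1-\frac1K\Big)V_{df}(K).$$

The terms $\Theta_{0,1v}$ and $\Theta_{0,1w}$ vanish because $\delta=J=0$. Each of the other three $\Theta$ terms in $V_{df}(K)$ is an average of bounded quantities. These quantities differ from $\triangle^2$ by constant multiples of reciprocals of binomial counts, and the counts tend to infinity in probability. Hence the published MSE tends to

$$(p_{1v}+p_{1w})^2\triangle^2=\frac{25}{324},$$

whether $\mu$ is taken from (2) or from (8). The true MSE is at least the squared bias, which tends to $1/9=36/324$.

Since $Z\to1$ as $K\to\infty$, no way of scoring non-terminating runs in $[0,1]$ removes either discrepancy.

### A Check by Enumeration

In the same example, take $K'=K=L=2$. Each point is green for exactly one vector, so there are 16 equally likely tables, of which 14 terminate. The estimate is $1$ on the two tables with row types $V$ and $W$. It is $1/2$ on four of the eight tables with exactly one row of type $B$, and $0$ on all remaining tables. Thus $\mu=2/7$ and $\mathrm{MSE}=3/14$.

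Formula (2) gives $\mu=(1/4)/(7/8)=2/7$. In (7), the first row and column of $Q$ vanish, so only $n_V=n_W=1$ contributes. This gives $\nu=(1/8)/(7/8)=1/7$, and (6) yields $3/14$, in agreement with the enumeration.

## Conclusion

The published formulas for the mean and MSE of ERS are false in general. Conditional on termination, they are replaced by (2) under assumption (A) and by (6)–(7) under assumption (B). The mean follows because densification reduces an RS waiting time modulo $L$. The MSE follows because a slot uses at most one row of each type. The qualitative conclusion of Li and Li remains valid: the bias is non-negative, and it is small when $L$ is large and the table is likely to contain a green point for each vector.
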